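# A Short Proof of the McNamara–Balcan Guarantee for Fine-Tuning Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning searches for a target task representation close to one learned on a source task. McNamara & Balcan (2017) proved that, for networks with one hidden layer, the source risk determines a neighborhood which contains a good representation and admits a PAC-Bayes bound. We give a short proof of their theorem with the same constants. Its two combinatorial lemmas are replaced by a single observation. When all hidden units but one are tied, the remaining unit decides the output, and no classifier can predict that unit from the learned features more accurately than its learned counterpart does, up to sign. The argument makes no use of the form of the learned upper layer.

## 1. Introduction

Pre-trained weights are commonly adapted to a new task by allowing them to move a short distance. A guarantee for this procedure has to establish two things about the region searched:

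- it contains weights with low target task risk
- it is small enough for a limited target sample to give reliable risk estimates.

McNamara & Balcan (2017, Theorem 4) establish both for networks with one hidden layer of sign units. This is the main technical result of their paper, and the one we reprove. Their Theorems 1 and 3 apply standard generalization bounds to an assumed transfer property, and their Theorem 2 verifies such a property for fixed representations by a brief symmetry argument.

The difficulty is to show that low source risk forces every learned hidden weight vector to be close to its counterpart in the shared representation. The original proof studies the votes of the shared and learned networks jointly. We condition on all the learned features instead. The learned prediction then becomes a constant, and only one random bit is left to analyze.

A hypothesis is a composition $g\circ f$ of a representation $f:X\to Z$ from a class $F$ and a classifier $g$ on $Z$ from a class $G$. We write $H$ for the class of these compositions. The source task $S$ has input distribution $P_S$, labeling function $h_S:X\to\{-1,1\}$ and risk $R_S(h):=\Pr_{x\sim P_S}(h(x)\neq h_S(x))$. Its empirical risk on $m_S$ points is $\hat R_S$. We use the same notation for the target task $T$. A stochastic hypothesis $\tilde h$ is a distribution on $H$, and its risks are averages over $h\sim\tilde h$. KL divergences are in nats.

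Section 2 discusses earlier work, Section 3 states the theorem, and Section 4 gives consequences. After concluding in Section 5, we give the complete proof in Section 6.

## 2. Background

The closest work is the original proof (McNamara & Balcan, 2017, Section 7.2), which is the only earlier proof we know of. It bounds the disagreement of two networks from below in two stages. Its Lemma 2 treats networks with identical upper-level weights, conditioning on a tie in one network and splitting into cases according to the vote of the other. Its Lemma 3 shows that identical upper-level weights minimize the disagreement. That step pairs agreement patterns in $\{-1,1\}^k$ and relies on the monotonicity of a double sum of binomial coefficients.

We keep the tie event from that proof, along with its outer steps: the triangle inequality for risks, the sign symmetry of hidden units, and the additivity of KL divergence. Our contribution is the choice of conditioning, which removes the case analysis of the first stage and all of the second stage.

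The tools are classical. The probability that a voter breaks a tie measures voting power (Penrose, 1946), and is known as influence in the analysis of Boolean functions (O'Donnell, 2014). Revealing extra information to a predictor to bound its error from below is the 'genie' argument of communication theory (e.g. Forney, 1972). In the study of committee machines, it has been observed that small generalization error is dominated by inputs on which a single hidden unit is wrong (Sollich, 1996).

Later analyses of fine-tuning bound generalization error by the distance from the pre-trained weights (Gouk et al., 2021; Li & Zhang, 2021), or study regression with linear teachers (Shachaf et al., 2021). These concern different models, and we do not use them.

## 3. Fine-Tuning Near a Source Representation

### 3.1. Neural Network Setting and Guarantee

Let $X=\mathbb R^n$ and $Z=\mathbb R^k$, with $k\ge3$ odd. The members of $F$ and $G$ have the form

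$$f(x)=[\operatorname{sign}(w_1\cdot x),\dots,\operatorname{sign}(w_k\cdot x)],\qquad g(z)=\operatorname{sign}(v\cdot z),$$

where $w_i\in\mathbb R^n$ and $v\in\{-1,1\}^k$. We take sign to be an odd function. Its value at zero affects source predictions only on a null set.

Fix $\sigma>0$ and $p\in[\frac12,1]$. To sample from the stochastic hypothesis $\tilde h_{g\circ f}$, add $\mathcal N(0,\sigma^2I)$ noise to each $w_i$ and negate each $v_i$ with probability $1-p$, all independently. For $\hat F\subseteq F$, write $\tilde H_{G\circ\hat F}$ for the set of these stochastic hypotheses centered at a representation in $\hat F$.

Training on $S$ produces $\hat g_S\circ\hat f\in H$, with unit lower-level weights $\hat w_i$. The assumptions are these.

- **Shared representation.** Some $f\in F$ with unit weights $w_i$, and some $g_S,g_T\in G$, satisfy $R_S(g_S\circ f)\le\epsilon$ and $R_T(\tilde h_{g_T\circ f})\le\epsilon$.
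- **Full rank.** Let $u_i$ be a unit vector in the span of $w_i$ and $\hat w_i$ which is orthogonal to $w_i$. The matrix $M$ with rows $w_1,u_1,\dots,w_k,u_k$ has rank $2k$.
- **Rotation invariance.** For some $c\ge1$, the source density satisfies $P_S(x)\le cP_S(x')$ whenever $\|Mx\|=\|Mx'\|$.

Let $\theta(\cdot,\cdot)\in[0,\pi]$ denote the angle between two vectors. For $R\ge0$, define the non-decreasing functions

$$\theta_{\max}(R):=\min\Big\{\pi,\ \pi\sqrt{2(k-1)}\,c\,(R+\epsilon)\Big\},$$

$$\omega(R):=\frac{k}{\sigma^2}\big[1-\cos\theta_{\max}(R)\big]+k\big[2p-1+(1-p)^k\big]\log_2\frac p{1-p}.$$

For $p=1$ we have $\omega=\infty$.

**Theorem 1** (McNamara & Balcan, 2017, Theorem 4). *Write $R:=R_S(\hat g_S\circ\hat f)$. Let $\hat F$ consist of the representations whose weights $w_i'$ are unit vectors with $\theta(w_i',\hat w_i)\le\theta_{\max}(R)$ for all $i$. Then:*

*(a) some $\tilde h\in\tilde H_{G\circ\hat F}$ has $R_T(\tilde h)\le\epsilon$;*

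*(b) every $\tilde h\in\tilde H_{G\circ\hat F}$ has $KL(\tilde h\,\|\,\tilde h_{\hat g_S\circ\hat f})\le\omega(R)$.*

### 3.2. Conventions in the Statement

We have made explicit four conventions on which the original proof also relies. The statement fails without any one of them. In the examples below, both input distributions are standard Gaussian and the labels are given by $g_S\circ f$ and $g_T\circ f$. Unless specified otherwise, $\sigma$ and $1-p$ are small, so that $\epsilon$ is close to $0$.

- **The width is at least 3.** The original proof divides by $\sqrt{k-1}$. For $k=1$ we would get $\hat F=\{\hat f\}$, and (a) would fail when $\theta(w_1,\hat w_1)=\pi/4$.
- **The shared weights have unit length**, in line with footnote 10 of the original. For large $\sigma$, all hypotheses centered at unit weights have target risk near $\frac12$, while sufficiently long $w_i$ would still give small $\epsilon$.
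- **Full rank means rank $2k$.** Take $n=2$, $(w_1,w_2,w_3)=(e_1,e_2,e_2)$, and upper-level weights $(1,1,-1)$ on $S$ and $(1,1,1)$ on $T$. If all $\hat w_i$ are near $e_1$ and $\hat g_S=g_S$, then $M^\top M=3I$ and $R$ is near $0$. Yet all of $\tilde H_{G\circ\hat F}$ has target risk near $\frac12$.
- **The angle $\theta_{\max}$ is capped at $\pi$.** This does not change $\hat F$. Without the cap, $\theta_{\max}=2\pi$ and $p=\frac12$ would give $\omega=0$ in (b), although $\hat F$ would allow all unit weights.

## 4. Applications

### 4.1. The Target Task Risk Bound

Theorem 1 yields the risk bound of McNamara & Balcan (2017, Theorem 3) for these networks by their argument, which we recall. Suppose the source and target samples are independent, $m_T\ge2$, and $m_S$ is at least the VC dimension $d_H$ of $H$.

By the VC bound (Mohri et al., 2012), with probability at least $1-\delta/2$ every $h\in H$ satisfies

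$$R_S(h)\le\hat R_S(h)+\Delta,\qquad \Delta:=2\sqrt{\frac{2d_H\ln(2em_S/d_H)+2\ln(8/\delta)}{m_S}}.$$

By the PAC-Bayes bound (Shalev-Shwartz & Ben-David, 2014, Theorem 31.1), for a prior $\tilde h_0$ independent of the target sample, with probability at least $1-\delta/2$ every $\tilde h$ satisfies

$$R_T(\tilde h)\le\hat R_T(\tilde h)+\sqrt{\frac{KL(\tilde h\|\tilde h_0)+\ln(2m_T/\delta)}{2(m_T-1)}}.$$

Take $\tilde h_0=\tilde h_{\hat g_S\circ\hat f}$, and apply (b) and the monotonicity of $\omega$. With probability at least $1-\delta$, every $\tilde h\in\tilde H_{G\circ\hat F}$ satisfies

$$R_T(\tilde h)\le\hat R_T(\tilde h)+\sqrt{\frac{\omega(\hat R_S(\hat g_S\circ\hat f)+\Delta)+\ln(2m_T/\delta)}{2(m_T-1)}}.$$

### 4.2. Other Source Classifiers

Our proof of (a) does not use the assumption $\hat g_S\in G$. Part (a) therefore holds when $R$ is the source risk of any classifier built on $\hat f$, such as a network with real-valued weights or further layers. To choose a fine-tuning radius, a user does not need to know which classifier achieved the reported source risk.

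## 5. Conclusion

We proved the fine-tuning guarantee by reducing it to the prediction of one tie-breaking hidden unit. The factor $\sqrt{2(k-1)}$ in the radius comes from the probability of a tie, and the factor $c$ comes from comparing the source distribution with a Gaussian. The rank condition is what makes the hidden units independent in that comparison. Finding a useful substitute for it when $n<2k$ would be a natural next step.

## 6. Proofs

The arguments in this section use no result from the original paper. Define

$$\theta_i:=\theta(w_i,\hat w_i),\qquad \phi_i:=\min\{\theta_i,\pi-\theta_i\},\qquad b_k:=2^{-(k-1)}\binom{k-1}{(k-1)/2}.$$

Thus $b_k$ is the probability that $k-1$ independent fair signs sum to zero. We have the standard estimate

$$b_k\sqrt{2(k-1)}\ge1, \tag{1}$$

since the left side equals $1$ at $k=3$ and is multiplied by $k/\sqrt{k^2-1}>1$ when $k$ increases by $2$.

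### 6.1. Proof of Theorem 1

*Proof of (a).* For each $j$,

$$
\begin{aligned}
\frac{b_k\phi_j}{c\pi}
&\le\Pr_{x\sim P_S}\big(g_S(f(x))\ne\hat g_S(\hat f(x))\big)\\
&\le\epsilon+R.
\end{aligned}
$$

The first inequality is Lemma 1, proved below. The second holds because two hypotheses which disagree cannot both match $h_S$. By (1), $\phi_j\le\theta_{\max}(R)$.

For each $j$ with $\theta_j>\pi/2$, negate both $w_j$ and the $j$th weight of $g_T$. This leaves $\tilde h_{g_T\circ f}$ unchanged, because sign is odd and both kinds of noise commute in distribution with negation. The angle to $\hat w_j$ is now $\phi_j$ for every $j$. Hence $\tilde h_{g_T\circ f}\in\tilde H_{G\circ\hat F}$, and its target risk is at most $\epsilon$ by assumption. □

*Proof of (b).* We may assume $p<1$. If $\tilde h\in\tilde H_{G\circ\hat F}$ is centered at lower-level weights $w_i'$, then

$$
\begin{aligned}
KL(\tilde h\,\|\,\tilde h_{\hat g_S\circ\hat f})
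&\le\sum_{i=1}^k\frac{\|w_i'-\hat w_i\|^2}{2\sigma^2}+k(2p-1)\ln\frac p{1-p}\\
&\le\omega(R).
\end{aligned}
$$

The first inequality bounds the divergence between the hypotheses by that between their weights, which adds over independent components. Each Gaussian contributes the displayed summand, and each upper-level weight contributes $0$ or $(2p-1)\ln\frac p{1-p}$. The second inequality uses $\frac12\|w_i'-\hat w_i\|^2=1-\cos\theta(w_i',\hat w_i)\le1-\cos\theta_{\max}(R)$, together with $0\le\ln t\le\log_2t$ for $t\ge1$. □

### 6.2. Predicting the Tie-Breaking Unit

**Lemma 1.** *For every function $\hat g$ on $Z$ and every $j$,*

$$\Pr_{x\sim P_S}\big(g_S(f(x))\ne\hat g(\hat f(x))\big)\ge\frac{b_k\phi_j}{c\pi}.$$

*Proof.* Call the disagreement event $E$, and abbreviate the $i$th coordinates of $f(x)$ and $\hat f(x)$ to $f_i$ and $\hat f_i$. Write $y=Mx=(y_1,\dots,y_k)$, where $y_i=(w_i\cdot x,u_i\cdot x)\in\mathbb R^2$. Since $\hat w_i=w_i\cos\theta_i\pm u_i\sin\theta_i$,

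$$f_i=\operatorname{sign}\big(y_i\cdot(1,0)\big),\qquad\hat f_i=\operatorname{sign}\big(y_i\cdot(\cos\theta_i,\pm\sin\theta_i)\big). \tag{2}$$

In particular, $E$ depends only on the direction of $y$.

We first pass to a Gaussian. As $M$ has rank $2k$, the vector $y$ has a density $q$, proportional to the integral of $P_S$ over $\{x:Mx=y\}$. Thus $q(y)\le cq(y')$ whenever $\|y\|=\|y'\|$. Relative to the uniform distribution on the sphere, the direction of $y$ has density $\rho(s)\propto\int_0^\infty q(rs)r^{2k-1}\,dr$, so $\rho(s)\le c\rho(s')$ for all $s,s'$. Averaging over $s$ gives $\rho\ge1/c$. A standard Gaussian has uniform direction, so it suffices to show $\Pr(E)\ge b_k\phi_j/\pi$ for $y\sim\mathcal N(0,I_{2k})$.

For such $y$, the pairs $(f_i,\hat f_i)$ are independent across $i$, and each $f_i$ is a fair sign. The two lines defined by (2) cut the plane of $y_j$ into sectors of angles $\theta_j,\pi-\theta_j,\theta_j,\pi-\theta_j$. Hence, given $\hat f_j$, each of the two values of $f_j$ has probability at least $\phi_j/\pi$.

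Let $v$ be the weight vector of $g_S$, and let $A$ be the event $\sum_{i\ne j}v_if_i=0$, which has probability $b_k$. Condition on all of $\hat f_1,\dots,\hat f_k$ and on the $f_i$ with $i\ne j$. This fixes the prediction $\hat g(\hat f(x))$ and determines whether $A$ occurs. By independence, $f_j$ still takes each value with probability at least $\phi_j/\pi$. On $A$ we have $g_S(f(x))=v_jf_j$, so at least one of these two values contradicts the fixed prediction. Therefore

$$\Pr(E)\ge\Pr(A)\,\frac{\phi_j}{\pi}=\frac{b_k\phi_j}{\pi}.\qquad\square$$
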